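# Eventually-stationary policies for Markov decision models with non-constant discounting and non-constant dynamics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Carmon and Shwartz proved that a finite, time-homogeneous Markov decision process has an eventually stationary optimal policy if its discount function is exponentially representable. We obtain this conclusion for models in which the transition probabilities, the rewards and the discount rate all change with time. We assume only that the discounted rewards are summable and that certain finite expressions in the data do not oscillate. This covers exponentially representable data, summable hyperbolic discounting, power-law learning curves, and data given by formulas in exp and log. For any shift-invariant algebra of transition probabilities, the condition characterizes exactly the summable discount functions under which every model has such a policy.

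**Keywords:** Markov Decision Processes, General Discounting Function, Nonhomogeneous Models, Eventually Stationary Policies, Hardy Fields

## 1. INTRODUCTION

A finite Markov decision process (MDP) with constant data and a constant discount factor has a stationary optimal policy. Once the data depend on time, one asks instead for an optimal policy which becomes stationary after finitely many steps. Such a policy still has a finite description.

Feinberg and Shwartz [11] proved that one exists when the criterion is a finite sum of discounted criteria; see [3] for recent complexity results. Carmon and Shwartz [7] extended this to discount functions which are infinite sums of exponentials. They observed that hyperbolic discounting and power-law learning curves lie outside their class. In all these works the transition law is constant. Yet learning and wear change the chance that an action succeeds, as well as its price.

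Models with converging parameters are studied in [10]. A limiting model, however, cannot decide between actions which it regards as tied. For a different solution concept, Gan et al. [13] obtain eventually constant equilibria when the discount factor converges to a point outside an exceptional set. Section 4 shows that even monotone, geometrically fast convergence of the transition probabilities does not ensure eventual stationarity.

We give a condition which does ensure it, with no assumption on ties, on the chain structure or on rates of convergence. The main step shows that if certain finite sums formed from the data do not oscillate, then neither do the infinite sums which compare two actions. Values are no longer given by the resolvent of a fixed matrix, and the chain may move on several time scales, so the method of [7, 11] does not apply.

Several of our tools are borrowed. Policy improvement with respect to an asymptotic order goes back to Blackwell [4]. Ordered fields of sequences were studied by Boshernitzan [6], and Lemma 2.1 is a standard type of argument in that subject; the parallel theory for differential equations is developed in [2]. The matrix products in Lemma 2.3 are those of Putzer [15], and Proposition 2.4 uses Krylov subspaces.

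The rest of this section states the results. Section 2 proves the main theorem and gives an algorithm. Section 3 verifies the condition for concrete data, and Section 4 shows that it is necessary.

### 1.1 Markov Decision Processes

The state space $\mathbf X$ has $S$ elements, and each action set $\mathbf A(x)$ is finite and nonempty. Action $a$ in state $x$ at time $n$ earns $r_n(x,a)$ and leads to $y$ with probability $p_n(y|x,a)$. Policies may be randomized and history dependent. For a discount function $f$, put $g_n(x,a)=f(n)r_n(x,a)$. We assume throughout that
$$\sum_{n}\max_{x,a}|g_n(x,a)|<\infty. \tag{1}$$
A policy $\pi$ is optimal if it maximizes $\mathbb E_x^\pi\sum_{n\ge0}g_n(x_n,a_n)$ for every $x$. Let $V^*_n(x)$ be the supremum of the expected reward from time $n$ on, starting at $x$. Action $a$ is *conserving* at $(x,n)$ if
$$V_n^*(x)=g_n(x,a)+\sum_yp_n(y|x,a)V^*_{n+1}(y).$$

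**Definition 1.1.** A deterministic Markov policy is *$N$-stationary* if $\pi(x,n)=\pi(x,N)$ for all $x$ and all $n\ge N$.

A sequence *has an eventual sign* if it is eventually positive, eventually zero, or eventually negative.

**Definition 1.2.** A model is *non-oscillating* if every finite real linear combination of sequences of the form
$$n\mapsto p_{n+i_1}(y_1|x_1,a_1)\cdots p_{n+i_k}(y_k|x_k,a_k)\;g_{n+i_0}(x_0,a_0)$$
has an eventual sign. Here $k\ge0$, and the integers $i_l$, the states and the actions are arbitrary.

Following [7], $f$ is *exponentially representable* (ER) if $f(n)=\sum_kc_k\beta_k^n$, where $1>\beta_1>\beta_2>\dots>0$ and the series converges absolutely for large $n$.

**Example 1.3.** By Section 3, a model is non-oscillating in each of these cases.

- $f$, $r$ and $p$ are rational expressions in constants, ER functions and real powers $(n+b)^t$.
- $f$, $r$ and $p$ are built from $n$ and constants by arithmetic operations, $\exp$ and $\log$.
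- Either of the above holds with $f$ replaced by a positive ratio $f(n+1)/f(n)$.

For instance, one may combine the discount function $(1+\alpha n)^{-\gamma/\alpha}$, $\gamma>\alpha>0$, with transition probabilities such as $(n+1)^{-1/2}$, $1/\log(n+3)$ and $e^{-n^2}$. The discount functions $(1+n^2)^{-1}$, $1/n!$, $e^{-n^2}$, $n\beta^n$ and $\beta^n/(1+n)$, all shown in [7] not to be ER, are covered too.

### 1.2 The main result

The theorem to be improved is the following.

**Theorem 1.4 (Carmon and Shwartz [7]).** *If $p$ and $r$ do not depend on time and $f$ is ER, there is an $N$-stationary optimal policy for some finite $N$.*

**Theorem 1.5.** *In every non-oscillating model satisfying (1), there are $N<\infty$ and nonempty sets $\Gamma(x)$ such that, for all $n\ge N$, the set of conserving actions at $(x,n)$ is $\Gamma(x)$. There is an $N$-stationary optimal policy, and Algorithm 2.5 yields one.*

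The hypothesis is exact in the following sense. A *germ* is a real sequence considered up to finitely many terms. The shift $(\sigma u)_n=u_{n+1}$ is invertible on germs, and "shift-invariant" means invariant under $\sigma$ and $\sigma^{-1}$.

**Theorem 1.6.** *Let $\mathcal A$ be any shift-invariant real algebra of bounded germs which contains the constants, and let $\sum_n|f(n)|<\infty$. The following are equivalent.*

*(a) Every finite MDP with discount function $f$, time-independent rewards and transition probabilities in $\mathcal A$ has an $N$-stationary optimal policy for some $N$.*

*(b) Every finite sum $\sum_i a_i\,\sigma^if$ with $a_i\in\mathcal A$ has an eventual sign.*

## 2. OPTIMAL POLICIES

### 2.1 Ordered spaces of sequences

Relations between germs are understood to hold for all large $n$. We write $u_n$ or $u(n)$ as convenient. A *Hardy field* will mean a shift-invariant field of germs which contains $\mathbb R$ and whose elements have eventual signs.

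Fix a non-oscillating model. If all the $g(x,a)$ vanish eventually, Theorem 1.5 is a finite-horizon statement. Otherwise one of them is eventually nonzero. Multiplying by it shows that every polynomial in the shifted transition probabilities has an eventual sign. The quotients of these polynomials therefore form a Hardy field $K$.

Clearing denominators shows that all $K$-linear combinations of the shifted $g(x,a)$ have eventual signs. By Zorn's lemma they lie in a maximal shift-invariant $K$-vector space $M$ of germs with eventual signs.

Both $K$ and $M$ are closed under absolute values and finite maxima. Their elements are eventually monotone, since $\sigma u-u$ has an eventual sign. If $u,v\in M$ and $v\neq0$, then $u/v$ has a limit in $[-\infty,\infty]$, since $u-tv$ has an eventual sign for every real $t$.

**Lemma 2.1.** *If a germ $y$ satisfies $\sigma y=ay+b$ with $0<a\in K$ and $b\in M$, then $y\in M$.*

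*Proof.* For $u\in M$, the germ $z=y-u$ satisfies $\sigma z=az+b'$ with $b'\in M$. For large $n_0$, the increments of $z_n/\prod_{n_0\le k<n}a_k$ have the sign of $b'_n$. This quotient is thus eventually monotone, so $z$ has an eventual sign. Hence all elements of the shift-invariant space $M+Ky$ have eventual signs, and maximality applies. □

Call $m\in M$ a *gauge* if $m>0$ and $m\to0$. A gauge is eventually strictly decreasing, so $m-\sigma m$ is again a gauge. Thus for every $d\ge1$,
$$m-\sigma m\le m-\sigma^dm\le d\,(m-\sigma m). \tag{2}$$
Since $m\to0$, the series $\sum(m-\sigma^dm)/m$ diverges along each residue class modulo $d$. It follows that
$$sm=o(m-\sigma m)\quad\text{for every summable }s\in K, \tag{3}$$
because the ratio of the two sides has a limit, and a nonzero limit would contradict divergence for $d=1$.

For row vectors, $\|\cdot\|$ is the $\ell^1$ norm. Bounded vectors $v_1,\dots,v_j\in K^S$ converge. Call them *separated* if their limits are linearly independent. In that case there is $c>0$ with
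$$\Big\|\sum_i\xi_iv_i(n)\Big\|\ge c\sum_i|\xi_i|$$
for all large $n$ and all $\xi\in\mathbb R^j$. In particular, bounded vectors in their span have bounded coordinates.

**Lemma 2.2.** *Let $F$ be a subspace of $K^S$ and let $L\in K^{S\times S}$. Then $F$ has a separated basis $v_1,\dots,v_j$ such that, with $\varepsilon_i=\|v_iL\|$, the vectors $v_iL/\varepsilon_i$ for which $\varepsilon_i\ne0$ are separated too. Every separated basis of $F$ extends to a separated basis of any larger subspace.*

*Proof.* To extend a separated family of $j$ vectors, choose $j$ columns on which its limit matrix is invertible. Take a vector outside its span, subtract an element of the span so that the result vanishes in these columns, and divide by the norm. This proves the last assertion. Starting from the empty family, it also gives a separated basis of $F$.

Now apply Gaussian elimination to the rows $v_iL$, always pivoting on an entry of largest modulus among the remaining rows. Perform the same operations on the $v_i$. The multipliers are bounded, so the $v_i$ remain separated. At the end, each nonzero row $v_iL$ has an entry of largest modulus in a column where all later rows vanish. The normalized rows therefore have independent limits. □

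### 2.2 The value of a stationary policy

Fix a deterministic stationary policy, with transition matrices $P_n$ and column vectors $g_n$ of discounted rewards. Its value from time $n$ on is
$$V_n=\sum_{k\ge n}P_n\cdots P_{k-1}\,g_k .$$
The matrices $P_n$ converge to a stochastic matrix $P_\infty$, whose eigenvalues of modulus one are roots of unity. Choose $d$ so that $1$ is the only eigenvalue of $P_\infty^d$ of modulus one, and put
$$\tau=\sigma^d,\qquad Q_n=P_n\cdots P_{n+d-1},\qquad L=I-Q .$$
Then $V=\bar g+Q\,\tau V$ for some $\bar g\in M^S$. The next lemma controls all the time scales of the chain at once.

**Lemma 2.3.** *There are a constant $c_0$ and norms $\Phi_n$ such that, for all large $n$ and all row vectors $\mu$,*
$$\|\mu\|\le\Phi_n(\mu)\le c_0\|\mu\|,\qquad \Phi_{n+d}(\mu Q_n)\le\Phi_n(\mu)-\|\mu L_n\| .$$

*Proof.* By a theorem of Dmitriev and Dynkin [9], every eigenvalue $\alpha$ of a stochastic matrix of order $S\ge3$ satisfies $|\operatorname{Im}\alpha|\le(1-\operatorname{Re}\alpha)\cot(\pi/S)$. For $S\le2$ the eigenvalues are real. For large $n$, each eigenvalue of $Q_n$ is either close to $1$ or lies in a fixed disc of radius less than $1$. Hence there is $\kappa>0$ such that
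$$|1-\lambda|\le1-\kappa|\lambda|$$
for all large $n$ and all eigenvalues $\lambda$ of $L_n$.

Fix such an $n$ and suppress it. Matrices act on complex row vectors, so $\|Q\|\le 1$. List the nonzero eigenvalues $\lambda_1,\dots,\lambda_s$ of $L$, with multiplicity, by decreasing modulus. Break ties by real and then imaginary part. Define
$$Z_j=\prod_{i\le j}(I-L/\lambda_i),\qquad E_j=Z_{j-1}-Z_j=Z_{j-1}L/\lambda_j,$$
with $Z_0=I$, and set $E_j=0$, $\lambda_j=0$ for $j>s$. The eigenvalue $1$ of a stochastic matrix is semisimple, so $Z_sL=0$.

We claim that the $Z_j$ are bounded in terms of $S$ alone. The row space $W$ of $Z_{j-1}$ is $L$-invariant and is annihilated by $L\prod_{i=j}^s(L-\lambda_iI)$. So $L|_W$ has spectral radius at most $t=|\lambda_j|$. The operator
$$R=t(tI+L)^{-1}=t\big((1+t)I-Q\big)^{-1}$$
has norm at most $1$, and its eigenvalues on $W$ have modulus in $[\frac12,1]$. The Cayley–Hamilton theorem gives $\|(R|_W)^{-1}\|\le4^S$. Since $R^{-1}=I+L/t$, we get $\|L|_W\|\le(1+4^S)t$. Thus $\|Z_j\|\le(2+4^S)\|Z_{j-1}\|$, which proves the claim.

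From $E_jL=\lambda_jE_j-\lambda_{j+1}E_{j+1}$ we obtain
$$QE_j=(1-\lambda_j)E_j+\lambda_{j+1}E_{j+1}.$$
Therefore the norm $\Psi(\mu)=\|\mu\|+\sum_{j\ge1}(2/\kappa)^j\|\mu E_j\|$ satisfies
$$\Psi(\mu Q)\le\Psi(\mu)-\sum_{j\ge1}(2/\kappa)^{j-1}|\lambda_j|\,\|\mu E_j\|\le\Psi(\mu)-\|\mu L\|,$$
where the last step uses $\lambda_1E_1=L$.

Now restore $n$. The real or imaginary part of an entry of $E_j(n)$ equals $H(Q_n)$ for a fixed semialgebraic function $H$. By Tarski–Seidenberg quantifier elimination [5], the sign of $H(Q_{n+1})-H(Q_n)$ is determined by the signs of finitely many polynomials in the entries of $Q_n$ and $Q_{n+1}$. These signs are eventually constant, so $H(Q_n)$ is eventually monotone. It is also bounded. Hence $\Psi_{n+d}\le(1+\eta_n)\Psi_n$ for a summable sequence $\eta_n\ge0$. Take $\Phi_n=\Psi_n\prod_{k\ge0}(1+\eta_{n+kd})$. □

**Proposition 2.4.** *For every row vector $\ell\in K^S$ and every $b^0\in M$, the germ $y=\ell V+b^0$ has an eventual sign.*

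*Proof.* Assume $\ell\ne0$. For a row vector $v$, put $Tv=\tau^{-1}(vQ)$. Define
$$\ell^i=T^i\ell,\qquad b^{i+1}=\tau^{-1}(b^i+\ell^i\bar g).$$
Let $J\le S$ be maximal such that $\ell^0,\dots,\ell^{J-1}$ are independent over $K$. For $j\le J$ let $F_j$ be the span of $\ell^0,\dots,\ell^{j-1}$. Then $TF_j\subset F_{j+1}$ for $j<J$, and $TF_J\subset F_J$.

Let $b:F_J\to M$ be the $K$-linear map with $b(\ell^i)=b^i$ for $i<J$, and put $w(v)=vV+b(v)$. Thus $y=w(\ell)$. The defect
$$\delta(v)=w(v)-\tau w(Tv)=v\bar g+b(v)-\tau b(Tv)$$
is $K$-linear in $v$, takes values in $M$, and vanishes on $F_{J-1}$.

Call $F_j$ *resolved* if one of the following holds:

- $w$ vanishes on $F_j$;
- there is a *scale* $0<m\in M$ such that $w(v)/m$ has a finite limit for every bounded $v\in F_j$, and some such limit is nonzero.

If $F_1$ is resolved, then $y$ has an eventual sign. We show that every $F_j$ is resolved, by downward induction. So suppose that $j=J$, or that $j<J$ and $F_{j+1}$ is resolved.

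*Step 1: a system of equations on $F_j$.* Take $v_i,\varepsilon_i$ from Lemma 2.2 for $F_j$ and $L$. Put $w_i=w(v_i)$, $\mathbf w=(w_1,\dots,w_j)^\top$ and $b^*=\max_i|b(v_i)|$. If $b^*\not\to0$, then $b^*$ is bounded away from zero and is a scale for $F_j$, because $V\to0$. So assume $b^*\to0$. Then $\mathbf w=O(G)$, where
$$G_n=b_n^*+\sum_{k\ge n}\max_x|g_k(x)| .$$
Lemma 2.1 gives $G\in M$. If $G=0$ we are done, so assume that $G$ is a gauge.

If $j=J$, put $v_*=0$, $t_i=0$, $h_i=\delta(v_i)$ and $\bar m=G$.

If $j<J$, we may assume that $F_{j+1}$ has a scale $m$ and that $\mathbf w=o(m)$, since otherwise $F_j$ is already resolved. Extend the $v_i$ by a vector $v_*$ to a separated basis of $F_{j+1}$. Then $w(v_*)/m$ has a nonzero finite limit. Let $t_i$ be the coefficient in (4) below, and put $h_i=t_i\,\tau w(v_*)$. Put $\bar m=m$ if $m\to0$, and $\bar m=G$ otherwise.

In both cases there is a matrix $C$ over $K$ such that
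$$v_iQ=\sum_lC_{il}\,\tau v_l+t_i\,\tau v_*,\qquad \mathbf w=C\,\tau\mathbf w+h. \tag{4}$$
Moreover $\bar m$ is a gauge, $\mathbf w=O(\bar m)$, and $h_i=(1+o(1))\tilde h_i$ for some $\tilde h_i\in M$. When $j<J$, we take $\tilde h_i$ to be a nonzero constant times $t_i\,\tau m$.

We have $v_iQ-\tau v_i=-v_iL+(v_i-\tau v_i)$. By separation, row $i$ of $C-I$ is $O(\varepsilon_i+s)$, where $s=\sum_l\|v_l-\tau v_l\|\in K$. This $s$ is summable, since the entries of the $v_l$ are bounded and eventually monotone. Define
$$D_iu=u-\sigma u+\varepsilon_iu .$$
By (3), every gauge $\hat m$ satisfies
$$\|\text{row $i$ of }C-I\|\;\hat m=O(D_i\hat m). \tag{5}$$

*Step 2: the size of $h$.* Suppose that $\max_l|w_l|\le\eta\bar m$ for a real $\eta>0$. By (4) and (5),
$$|w_i-\tau w_i-h_i|\le c_1\eta D_i\bar m,$$
with $c_1$ independent of $\eta$. We claim that $|\tilde h_i|\le2(c_1+2d)\eta D_i\bar m$. Both sides lie in $M$, so otherwise the reverse inequality holds for all large $n$. Then $w_i-\tau w_i$ has constant sign and, by (2), modulus at least $2\eta(\bar m-\tau\bar m)$. Summing along a residue class gives $|w_i|\ge2\eta\bar m$, a contradiction. Consequently
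$$\tilde h_i=O(D_i\bar m),\qquad\text{and}\quad \tilde h_i=o(D_i\bar m)\ \text{ if }j<J\text{ and }m\to0. \tag{6}$$

Call a gauge $\hat m$ *admissible* if $t_i\,\tau\hat m=o(D_i\hat m)$ for all $i$. If $j=J$, every gauge is admissible. If $j<J$, then $\bar m$ is admissible by (6): use its second part when $m\to0$, and its first part together with $\bar m=o(m)$ otherwise.

*Step 3: stability.* Fix a large $n$ and a row vector $\xi_n\in\mathbb R^j$. For $k=n,n+d,n+2d,\dots$ put
$$\xi_{k+d}=\xi_kC(k),\qquad \mu_k=\sum_i\xi_{k,i}\,v_i(k).$$
By (4), $\mu_{k+d}=\mu_kQ_k-\big(\sum_i\xi_{k,i}t_i(k)\big)v_*(k+d)$. Lemma 2.2 gives
$$\|\mu_k\|\ge c_2\sum_i|\xi_{k,i}|,\qquad\|\mu_kL_k\|\ge c_2\sum_i\varepsilon_i(k)|\xi_{k,i}| .$$
For an admissible $\hat m$, Lemma 2.3 therefore yields
$$\begin{aligned}
\hat m_k\Phi_k(\mu_k)-\hat m_{k+d}\Phi_{k+d}(\mu_{k+d})
&\ge\sum_i|\xi_{k,i}|\,\big[c_2(\hat m-\tau\hat m)+c_2\varepsilon_i\tau\hat m-c_3|t_i|\tau\hat m\big](k)\\
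&\ge c_4\sum_i|\xi_{k,i}|\,D_i\hat m(k).
\end{aligned}$$
The last step uses admissibility, (2), and the boundedness of $\varepsilon_i$. The constants are positive and do not depend on $n$ or $\xi_n$. Summing over $k$ gives
$$\sum_k\sum_i|\xi_{k,i}|\,D_i\hat m(k)\le c_5\,\hat m_n\|\xi_n\|. \tag{7}$$

Apply (7) to $\bar m$. Since $D_i\bar m\ge(\bar m-\tau\bar m)/d$ and $\sum_k(\bar m_k-\bar m_{k+d})/\bar m_k=\infty$, we get $\liminf_k\bar m_k\|\xi_k\|=0$.

Now let $u=C\tau u+e$ with $u=O(\bar m)$. Then $\xi_ku_k\to0$ along a subsequence, so $\xi_nu_n=\sum_k\xi_ke_k$ whenever this series converges. Taking unit vectors for $\xi_n$ and using (7), we obtain, for such $u$ and every admissible $\hat m$,
$$e=0\ \Longrightarrow\ u=0,\qquad\quad e_i=o(D_i\hat m)\text{ for all }i\ \Longrightarrow\ u=o(\hat m). \tag{8}$$

*Step 4: a scale for $F_j$.* If all the $\tilde h_i$ vanish, then $\mathbf w=0$ by (8). Otherwise put
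$$m^{(i)}_n=\sum_{k\ge n}\frac{|\tilde h_i(k)|}{\prod_{l=n}^k(1+\varepsilon_i(l))}.$$
With $D_i\bar m$ in place of $|\tilde h_i|$, this series telescopes to at most $\bar m_n$. So by (6) it converges and $m^{(i)}=O(\bar m)$. Also by (6), $m^{(i)}=o(m)$ when $j<J$. Since $D_im^{(i)}=|\tilde h_i|$, Lemma 2.1 gives $m^{(i)}\in M$.

Thus $m'=\max_im^{(i)}$ is a gauge. Each $m'-m^{(i)}$ is zero or a gauge, so
$$|\tilde h_i|\le D_im',\quad\text{with equality for at least one }i.$$
Hence $h_i/D_im'\to\zeta_i$ for a nonzero vector $\zeta\in\mathbb R^j$. The gauge $m'$ is admissible, because for $j<J$ we have $m'=o(m)$ and $t_i\tau m=O(D_im')$.

Define a matrix $B$ by
$$B_{il}=\frac{I_{il}\,m'-C_{il}\,\tau m'}{D_im'} .$$
Its entries are bounded, by (2) and (5), and are ratios of elements of $M$. So $B$ converges to a real matrix $B_\infty$. For a constant vector $x$, the sequence $u=m'x$ is $O(\bar m)$ and satisfies
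$$(u-C\tau u)_i=(Bx)_i\,D_im' .$$
If $B_\infty x=0$, then (8) gives $m'x=o(m')$, so $x=0$. Thus $B_\infty$ is invertible. Take $x=B_\infty^{-1}\zeta\neq0$ and apply (8) to $\mathbf w-m'x$. We obtain $\mathbf w/m'\to x$, so $m'$ is a scale for $F_j$. □

### 2.3 The optimal policy and its computation

*Proof of Theorem 1.5.* For functions $W_n$ on $\mathbf X$ with $W_n\to0$, define the advantage
$$\Delta^W_n(x,a)=g_n(x,a)+\sum_yp_n(y|x,a)W_{n+1}(y)-W_n(x).$$
By telescoping, every policy started at $x$ at time $n$ satisfies
$$\mathbb E\sum_{k\ge n}g_k(x_k,a_k)=W_n(x)+\sum_{k\ge n}\mathbb E\,\Delta_k^W(x_k,a_k). \tag{9}$$

Let $\psi$ be a deterministic stationary policy with value $V^\psi$, and write $\Delta^\psi$ for the advantage with $W=V^\psi$. By Proposition 2.4, each $\Delta^\psi(x,a)$ has an eventual sign. Suppose that one is eventually positive, and let $\psi'$ agree with $\psi$ except that $\psi'(x)=a$. By (9), for all large $n$ we have $V_n^{\psi'}\ge V_n^\psi$, strictly at $x$. So no policy recurs when this step is repeated.

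We thus reach $\psi$ and $N$ such that each $\Delta_n^\psi(x,a)$ is either zero for all $n\ge N$ or negative for all $n\ge N$. Let $\Gamma(x)$ be the set of actions of the first kind. It contains $\psi(x)$.

Put $W_n=V_n^\psi$ for $n\ge N$, and define $W_n$ for $n<N$ by backward induction. Then $\max_a\Delta^W_n(x,a)=0$ for all $x$ and $n$. By (9), $W=V^*$, and a policy is optimal exactly when it almost surely uses actions of zero advantage. Both assertions follow. □

**Algorithm 2.5.**

1. Choose a deterministic stationary policy $\psi$.
2. Find the eventual signs of all the $\Delta^\psi(x,a)$, and a time $N$ from which they hold.
3. If the sign for some $(x,a)$ is positive, set $\psi(x)=a$ and return to step 2.
4. Solve the $N$-step problem with terminal reward $V_N^\psi$.
5. Use its solution before time $N$, and $\psi$ from time $N$ on.

As in [7], step 4 presupposes exact comparisons involving infinite sums. Whether step 2 is effective depends on how the data are presented. Here is a case in which it is.

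**Proposition 2.6.** *Suppose that $f>0$, and that $\gamma=\sigma f/f$, $r$ and $p$ are given as elements of $\mathbb Q(n)$. Then $N$ and the sets $\Gamma(x)$ can be computed in exact rational arithmetic.*

*Proof.* Assume that some reward is nonzero. Then $f$ is polynomially bounded, by (1). Let $P$ and $r$ be the data of $\psi$. The vector $U=V^\psi/f$ satisfies $U_n=\Theta_n(U_{n+1})$, where $\Theta_n(z)=r_n+\gamma_nP_nz$. Each $\Delta^\psi_{n-1}(x,a)/f(n)$ equals $y_n(U_n)$ for an affine form $y(z)=\ell z+c$ over $\mathbb Q(n)$. We must find its eventual sign, and a time from which that sign holds. Call a germ *flat* if it is $O(n^{-k})$ for every $k$.

*Testing for zero.* By linear algebra, compute the smallest $\mathbb Q(n)$-space $\mathcal Y$ of affine forms which contains $y$ and is closed under $(u_n)\mapsto(u_{n-1}\circ\Theta_{n-1})$. Let $\mathcal Z_n$ be the common zero set of a basis at time $n$. From a computable time $n_0$ on, $y_n$ vanishes on $\mathcal Z_n$ and $\Theta_n\mathcal Z_{n+1}\subset\mathcal Z_n$. Also, either these sets are all empty, or their points of least Euclidean norm form a computable $z\in\mathbb Q(n)^S$.

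Test whether $z$ exists and $fz\to0$. This is decidable from the expansions in $1/n$ of the rational ratios of consecutive terms. If the test succeeds, then
$$U_n=\lim_{k}\Theta_n\circ\cdots\circ\Theta_{k-1}(z_k)\in\mathcal Z_n,$$
so $y_n(U_n)=0$ for all $n\ge n_0$.

Conversely, suppose that $y(U)$ is flat. Then every form in $\mathcal Y$ is flat at $U$. So $1\notin\mathcal Y$, the sets $\mathcal Z_n$ are nonempty, and $\operatorname{dist}(U_n,\mathcal Z_n)$ is flat. Since $fU\to0$, the test succeeds. Hence, if the test fails, $y(U)$ is not flat.

*Finding a nonzero sign.* We construct approximations $z\in\mathbb Q(n)^S$ with $fz\to0$, starting from $z=0$. Let $e=r+\gamma P\sigma z-z$ and $a=\max_i|e_i|$. The sequence $fa$ is summable at the start and will remain so. If $a=0$, then $U=z$ and we are done.

Otherwise Gauss's ratio test gives a rational $s>1$ with $\sigma(fa)\le(1-s/n)fa$. Put $b=na/(s-1)$. Then $fb\to0$ and $fb-\sigma(fb)\ge fa$. Hence $\max_i|U_i-z_i|\le b$ from a computable time on. If $|y(z)|>\|\ell\|b$ eventually, we obtain the sign and a time by comparing rational functions.

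If not, put $\beta=\sigma(fb)/(fb)$ and $v=(I-\beta P)^{-1}e/b$. Since $(1-\beta)b\ge a$, the rational vector $v$ is bounded. Replace $z$ by $z+bv$. The new residual is
$$\beta bP(\sigma v-v)=O(b/n^2)=O(a/n).$$
If this went on forever, we would have $|y(U)|\le2\|\ell\|b$ at every stage, and $y(U)$ would be flat. □

Two corollaries carry over to our setting structural results known for weighted discounted criteria, from [1] and [12] respectively. The second uses the geometric idea of [12].

**Corollary 2.7.** *In a non-oscillating model satisfying (1), assign each state to a maximizer or to a minimizer. Both players have $N$-stationary optimal strategies in the resulting zero-sum game.*

*Proof.* Fix a stationary strategy of the maximizer. The proof of Theorem 1.5 gives a stationary reply which is optimal from some time on. Let $W$ be the value of this pair. The minimizer's advantages are eventually nonnegative, and the maximizer's have eventual signs by Proposition 2.4. If one of the latter is positive, switch to that action. By (9), the value against a best reply eventually increases, strictly at that state. So the process terminates. Backward induction and (9) finish the proof as before. □

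**Corollary 2.8.** *Let $g^0,\dots,g^q$ satisfy (1), and let Definition 1.2 hold with the last factor of each term taken from any of them. Fix an initial state. The vector of the $q+1$ expected totals of any policy is also attained by a randomized Markov policy which is deterministic and stationary from some time on. Such policies therefore suffice for constrained optimization.*

*Proof.* Allow action sets which depend on time but are eventually constant. In the proof of Theorem 1.5 this affects only the backward induction. The state-action distributions of any mixture of policies are attained, at all times, by a randomized Markov policy [8]. So the set $\mathcal U$ of attainable vectors is convex. Take $u\in\mathcal U$, and use induction on $\dim\mathcal U$.

Suppose that $u$ is in the relative interior. Fix a stationary $\psi$. The vectors of policies which follow $\psi$ from some time on form a convex subset of $\mathcal U$, dense by (1). Such a subset contains the relative interior.

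Otherwise $u$ maximizes a linear functional $\lambda$ which is not constant on $\mathcal U$. Restrict the model to the conserving actions for $\sum_i\lambda_ig^i$. These action sets are eventually constant, by Theorem 1.5. The new attainable set contains $u$ and has smaller dimension. □

## 3. STRUCTURE OF NON-OSCILLATING MODELS

**Lemma 3.1.** *Suppose that $p$ and $r$ lie in a Hardy field $H$, and that either $f\in H$ or $0<\sigma f/f\in H$. Then the model is non-oscillating.*

*Proof.* The sums in Definition 1.2 lie in $H$ in the first case, and in $Hf$ in the second. □

Hardy [14] proved that a real function built from the variable and constants by arithmetic operations, $\exp$ and $\log$, and defined for all large arguments, has an eventual sign. These functions are closed under translation, so they give a Hardy field. The next lemma completes the verification of Example 1.3, and shows that Theorem 1.5 contains Theorem 1.4.

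**Lemma 3.2.** *One Hardy field contains all ER functions and all powers $(n+b)^t$, $b,t\in\mathbb R$.*

*Proof.* A polynomial in such powers is a finite sum of terms $n^{t}\varphi_t(1/n)$, with $\varphi_t$ analytic at $0$ and the exponents $t$ distinct modulo $1$. It is thus zero or asymptotic to some $cn^s$, $c\ne0$. So the powers generate a Hardy field $H_0$, all of whose nonzero elements have such asymptotics.

Let $\mathcal E$ consist of the series $\sum_{\beta\in\mathcal B}c_\beta\beta^n$ which converge absolutely for large $n$, where $\mathcal B\subset(0,1]$ contains no infinite strictly increasing sequence. It contains the constants and the ER functions, and is closed under sums and shifts. It is also closed under products: from any sequence of pairs of bases we can extract a subsequence on which both are nonincreasing, so their products cannot increase strictly.

A nonzero element of the ring generated by $H_0$ and $\mathcal E$ can be written as a finite sum $\sum_ih_if_i$, with $f_i\in\mathcal E$ and with $h_i\in H_0$ linearly independent over $\mathbb R$. Let $\beta$ be the largest base with a nonzero coefficient in some $f_i$. All the other such bases are at most some $\beta'<\beta$. The sum therefore equals
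$$h\beta^n+O\big(\max_i|h_i|\,\beta'^{\,n}\big)$$
with $0\ne h\in H_0$, and it has the eventual sign of $h$. Now pass to the field of fractions. □

In particular, a criterion $g_n=\sum_{k=1}^qf_k(n)r_k(x,a)$ with ER functions $f_k$ needs no ordering condition on the bases, such as the one in Remark 2.7 of the conference version of [7].

Discount factors $\beta_n(x,a)>0$ which depend on the time, state and action are covered as well, if they lie in a Hardy field together with $p$ and $r$. Put $\gamma_n=\max_{x,a}\beta_n(x,a)$ and $f(n)=\prod_{k<n}\gamma_k$, and send the process to an absorbing state of zero reward with probability $1-\beta_n(x,a)/\gamma_n$. Theorem 1.5 then applies whenever (1) holds.

## 4. MODELS WITH NO N-STATIONARY OPTIMAL POLICY

*Proof of Theorem 1.6.* Under (b), every model in (a) is non-oscillating, so Theorem 1.5 gives (a).

Assume (a), and let $z$ be a sum as in (b). After shifting and scaling,
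$$z_n=\sum_{i=1}^ka_i(n)f(n+i),\qquad|a_i(n)|\le1 .$$
We build a model with a waiting state, a decision state, an absorbing state, and states $(i,\pm)$ for $1\le i\le k$. The reward is $\pm1$ in $(i,\pm)$ and $0$ elsewhere.

From the waiting state the process stays put or moves to the decision state, each with probability $\frac12$. The decision state has two actions. *Stop* leads to absorption. *Go* leads through the levels $1,\dots,k$ and then to absorption. A move into level $i$ made at time $t$ selects $(i,\pm)$ with probability $\frac12\big(1\pm a_i(t-i+1)\big)$, where $a_i=0$ at negative arguments. All these probabilities lie in $\mathcal A$.

Starting from the waiting state, a deterministic Markov policy earns
$$\sum_{n\ge1}2^{-n}z_n\,\mathbf 1\{\text{it chooses go at time }n\}.$$
An $N$-stationary optimal policy thus forces $z\ge0$ eventually or $z\le0$ eventually. The same holds for $\sigma z-z$, which is also a sum as in (b). So $z$ is eventually monotone, and hence has an eventual sign. □

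**Example 4.1.** A discount function may be good for all time-homogeneous models and fail when the dynamics vary. Let
$$f(n)=\frac{2^{-n}}{n+1}+\Big(-\frac18\Big)^n,$$
which is positive and decreasing. A nontrivial real combination of its shifts equals $2^{-n}R(n)+O(8^{-n})$. Here $R$ is a nonzero rational function, because the shifts have distinct poles. By Theorem 1.6, every time-homogeneous model has an $N$-stationary optimal policy under $f$. However,
$$2f(n+1)-\frac{n+1}{n+2}f(n)=-\Big(\frac14+\frac{n+1}{n+2}\Big)\Big(-\frac18\Big)^n$$
alternates in sign. The construction above gives a model with no $N$-stationary optimal policy, although its transition probabilities are eventually rational functions of $n$.

**Example 4.2.** Monotone convergence of the data is not enough, even with a constant discount factor. Let $f(n)=\beta^n$ and $q_n=2^{-n-1}+(-1)^n8^{-n-1}$, a decreasing sequence. Use the construction with $a_1(n)=-\beta q_n$ and $a_2(n)=2q_{n+1}$. Every transition probability is eventually monotone and converges geometrically. Yet
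$$z_n=\beta^{n+2}(2q_{n+1}-q_n)=\tfrac54(-1)^{n+1}\beta^{n+2}\,8^{-n-1},$$
so every optimal policy alternates forever between go and stop.
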